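# Identifying the inner dimension for dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimality guarantees for dictionary learning rely on an induced regularizer that becomes convex once the inner dimension $k$ is large enough. For a $d\times T$ matrix, $k=dT$ always suffices, and it has been hypothesized that a much smaller $k$ already gives approximate convexity. We show that this is false for general norm regularizers, even at low rank. For a matrix of rank two, a constant relative gap can persist up to $k=0.99\,dT$. For rank $r$ and $k\ge4d$, we determine the worst-case gap up to logarithmic factors: it stays at order $\sqrt r$ until $k$ is about $dT/r$, and then decays like $\sqrt{dT/k}$. In contrast, a nearly Euclidean regularizer on the representation allows $k=O(d)$, for any norm on the dictionary and any number of samples. The lower bounds adapt the trace argument behind the counterexamples to Grothendieck's approximation problem.

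## 1 Introduction

Dictionary learning approximates a data matrix by a product $DH$, where $D\in\mathbb R^{d\times k}$ is the dictionary and $H\in\mathbb R^{k\times T}$ is the representation. Norm penalties on the columns of $D$ and the rows of $H$ induce a regularizer $R_k$ on the product. As $k$ grows, $R_k$ decreases to a norm $R$ (Bach et al., 2008), which it reaches by $k=dT$ (Haeffele and Vidal, 2017). This convex limit underlies the general theory of global optimality for these models.

The theory is useful when the limit is approached early, since at $k=dT$ the factors are much larger than the data. For the trace norm, $k$ only has to reach the rank of the solution. Le and White (2016) assume convexity of $R_k$ in their main theorem for the factored form, and leave the required $k$ as an open problem. From their experiments, they hypothesize that $R_k$ is nearly convex, or pseudo-convex, already for small $k$.

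In this work, we establish the opposite.

> For general norm regularizers, the inner dimension must be nearly as large as the number of entries in the data matrix, even if that matrix has low rank and a constant-factor error is tolerated.

Let $\operatorname{gap}_r(d,T,k)$ be the supremum of $R_k(Z)/R(Z)$ over all pairs of norms and all nonzero $Z\in\mathbb R^{d\times T}$ of rank at most $r$. Assume $2\le d\le T$. Our first result is that for every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that

$$\operatorname{gap}_2(d,T,k)\ge1+\varepsilon\qquad\text{whenever } k\le(1-\gamma)dT\text{ and }T\le e^{\varepsilon d}.$$

The bound $dT$ is therefore asymptotically sharp at rank two. Our second result is that for all $r\le d$ and $k\ge4d$,

$$c\,\min\Big\{r,\ \frac{dT}{k\log k},\ \frac d{\log^3k}\Big\}^{1/2}\le\operatorname{gap}_r(d,T,k)\le\min\Big\{\sqrt{2r},\ 1+2\sqrt{\frac{dT}k}\Big\},\tag{1}$$

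where $c>0$ is an absolute constant. In particular, for $r\le d/\log^3T$ the gap has exact order $\sqrt r$ throughout $4d\le k\le dT/(r\log T)$.

We first describe the models and the meaning of the gap (Section 2). We then prove the upper bounds (Section 3) and the lower bounds (Section 4), and draw consequences for choosing $k$ (Section 5). Related work and limitations are discussed last (Sections 6 and 7).

## 2 Dictionary Learning Models

We write $|x|$ for the Euclidean norm, $\|W\|_1$ for the sum of the absolute values of the entries, and $\sigma_j(W)$ for the $j$th largest singular value. The letters $c,C$ denote positive absolute constants whose values may change.

Given a loss $L$ and norms $\|\cdot\|_D$ on $\mathbb R^d$ and $\|\cdot\|_H$ on $\mathbb R^T$, the optimal value at inner dimension $k$ is

$$F_k=\inf_{D,H}\ L(DH)+\frac\alpha2\sum_{j=1}^k\big(\|D_{:j}\|_D^2+\|H_{j:}\|_H^2\big)=\inf_Z\ L(Z)+\alpha R_k(Z).$$

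Balancing the two factors of each term gives

$$R_k(Z)=\min\Big\{\sum_{j=1}^k\|x_j\|_D\|y_j\|_H:\ Z=\sum_{j=1}^kx_jy_j^\top\Big\},$$

with $R_k(Z)=\infty$ if $k<\operatorname{rank}Z$. The unit ball of $R=R_{dT}$ is the convex hull of the products $uv^\top$ with $\|u\|_D=\|v\|_H=1$.

The gap is nonincreasing in $k$. It is nondecreasing in $d$ and $T$, because we can pad $Z$ with zeros and add an $\ell_1$ penalty on the new coordinates.

### 2.1 What the gap measures

The ratio $R_k/R$ measures both the distance from convexity and the loss in the objective.

**Proposition 1.** *Let $k\ge d$ and $\lambda\ge1$.*

*(a) There is a quasi-convex $g$ with $g\le R_k\le\lambda g$ if and only if $R_k\le\lambda R$.*

*(b) If $L\ge0$ and $R_k\le\lambda R$, then $F_k\le\lambda F_{dT}$. If $L(Z)=\frac12\|Z-X\|_F^2$ with $X\ne0$, then $F_k/F_{dT}\to R_k(X)/R(X)$ as $\alpha\downarrow0$.*

**Proof.** Every $Z$ is a convex combination of rank-one matrices on which $R_k\le R(Z)$. A quasi-convex $g\le R_k$ therefore satisfies $g\le R$. Conversely, $g=R$ is convex. This proves (a).

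The first claim in (b) is immediate. For the second, $F_k\le\alpha R_k(X)$, so the optimal factors stay bounded as $\alpha\downarrow0$ and their limit points factor $X$. Hence $F_k/\alpha\to R_k(X)$, and the same holds with $dT$ in place of $k$. ∎

Pseudo-convex functions are quasi-convex. So $R_k$ can be pseudo-convex only when it already equals $R$.

### 2.2 Sparse coding in fixed frames

Let $\Phi$ and $\Psi$ be matrices whose columns span $\mathbb R^d$ and $\mathbb R^T$. They define the norms

$$\|x\|_D=\min\{\|a\|_1:\Phi a=x\},\qquad\|y\|_H=\min\{\|b\|_1:\Psi b=y\}.\tag{2}$$

Our main lower bounds use norms of this form, with polynomially many columns.

**Lemma 2.** *For the norms (2), $Z=\Phi W\Psi^\top$ implies $R(Z)\le\|W\|_1$. If $R_k(Z)<\infty$, then some such $W$ has rank at most $k$ and $\|W\|_1\le R_k(Z)$.*

**Proof.** The columns of $\Phi$ and $\Psi$ have norm at most one, which gives the first claim. For the second, take an optimal $k$-term factorization, represent $x_j=\Phi a_j$ and $y_j=\Psi b_j$ optimally, and put $W=\sum_ja_jb_j^\top$. ∎

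### 2.3 Elastic-net dictionary learning

Exact convexity is expensive even for the motivating example of Bach et al. and of Le and White.

**Proposition 3.** *Let $\|x\|_D=|x|$ and $\|h\|_H^2=\nu|h|^2+(1-\nu)\|h\|_1^2$, with $0<\nu<1$. Then $R_k\ne R$ for all $k<\lfloor d^2/4\rfloor$.*

**Proof.** Deleting coordinates does not increase $\|\cdot\|_H$, so we may take $T=d$. Split the coordinates into sets $A,B$ of sizes $\lfloor d/2\rfloor,\lceil d/2\rceil$. Define a symmetric matrix $Q$ by

$$h^\top Qh=\Big(\sum_{a\in A}h_a-\sum_{b\in B}h_b\Big)^2+\sum_{i\ne j\text{ in the same set}}h_ih_j.$$

For small $\epsilon>0$, the matrix $\nu I+(1-\nu)\mathbf 1\mathbf 1^\top-\epsilon Q$ is positive definite and has positive entries. Let $G$ be its square root. Writing $\bar h$ for the entrywise absolute value of $h$,

$$|Gh|^2\le|G\bar h|^2=\|h\|_H^2-\epsilon\,\bar h^\top Q\bar h\le\|h\|_H^2 .$$

Equality holds throughout exactly for multiples of $w_{ab}=e_a+e_b$, with $a\in A$ and $b\in B$. Thus $\langle G,xh^\top\rangle\le|x|\,\|h\|_H$, with equality exactly when $xh^\top$ is a nonnegative multiple of some $Gw_{ab}w_{ab}^\top$.

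For $Z=G\sum_{a,b}w_{ab}w_{ab}^\top$, it follows that $R(Z)=\langle G,Z\rangle$ and that an optimal factorization uses only such terms. Entry $(a,b)$ of $G^{-1}Z$ equals one, so every pair $(a,b)$ must be used. ∎

Le and White's inner-dimension experiments have $d=50$ and $k\le T=100$. For this regularizer, convexity would require $k\ge625$.

## 3 Reducing the number of atoms

We now prove upper bounds that hold for all norms. They use the following volume sampling lemma from experimental design (Nikolov et al., 2019; see also Dereziński et al., 2018). We include its short proof.

**Lemma 4.** *Let $u$ be a finitely supported random vector in $\mathbb R^d$ with $A=\mathbb E\,uu^\top$ invertible. For any $M\succeq0$ and $k\ge d$, there are values $u_1,\dots,u_k$ of $u$ such that $B=\frac1k\sum_ju_ju_j^\top$ is invertible and*

$$\operatorname{tr}(B^{-1}M)\le\frac k{k-d+1}\operatorname{tr}(A^{-1}M).$$

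**Proof.** Draw the $u_j$ independently. By Cauchy–Binet, the expectation of an $m\times m$ minor of $kB$ is $k(k-1)\cdots(k-m+1)$ times the same minor of $A$. Hence

$$\mathbb E\operatorname{tr}(\operatorname{adj}(B)M)=\frac k{k-d+1}\operatorname{tr}(A^{-1}M)\ \mathbb E\det B.$$

Singular samples contribute nonnegatively on the left, so some invertible sample satisfies the claim. ∎

**Theorem 5 (Upper bounds).** *Let $Z$ have rank $r$.*

*(a) For $k\ge d$,*

$$R_k(Z)\le\sqrt{\frac{rk}{k-d+1}}\ R(Z).$$

*If $\|\cdot\|_H$ is Euclidean, the factor $r$ can be dropped.*

*(b) Suppose that $|Pv|\le\|v\|_H\le\kappa|Pv|$ for a linear map $P$ and all $v$. For $k>2d$,*

$$R_k(Z)\le\Big(1+\kappa\sqrt{\frac{2d}{k-2d}}\Big)R(Z).$$

**Proof.** Normalize $R(Z)=1$, and write $Z=\mathbb E\,uv^\top$ for a finitely supported pair with $\|u\|_D=\|v\|_H=1$. We may assume that $A=\mathbb E\,uu^\top$ is invertible, since passing to the span of $u$ only improves the bounds.

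If $u_1,\dots,u_m$ are values of $u$ and $B=\frac1m\sum_ju_ju_j^\top$ is invertible, then every matrix $Y$ equals $\frac1m\sum_ju_j(Y^\top B^{-1}u_j)^\top$. Therefore

$$R_m(Y)^2\le\frac1m\sum_{j=1}^m\|Y^\top B^{-1}u_j\|_H^2 .\tag{3}$$

(a) We use the factorized form of the Kadec–Snobar theorem (Diestel et al., 1995, Chapter 4). For any $r$-dimensional subspace of a normed space, there are linear maps $P$ into a Euclidean space and $Q$ back such that $QP$ fixes the subspace, $|Pv|\le\|v\|$, and $\|Qw\|\le\sqrt r\,|w|$.

Apply this to the row space of $Z$, and put $M=ZP^\top PZ^\top$. By (3), $R_k(Z)^2\le r\operatorname{tr}(B^{-1}M)$. The coordinates of $A^{-1/2}u$ are orthonormal random variables, so Bessel's inequality gives

$$\operatorname{tr}(A^{-1}M)=\big\|\mathbb E\,A^{-1/2}u\,(Pv)^\top\big\|_F^2\le\mathbb E|Pv|^2\le1.$$

Lemma 4 finishes the proof. For a Euclidean norm, take $P$ and $Q$ to be isometries.

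(b) By Lemma 4, fix $2d$ values of $u$ with $\operatorname{tr}(B^{-1}A)\le2d$. Let $\widehat Z$ be the average of $k-2d$ independent copies of $uv^\top$, and put $Y=Z-\widehat Z$. For fixed $y$,

$$\mathbb E|PY^\top y|^2\le\frac{y^\top Ay}{k-2d}.$$

Thus (3) gives $\mathbb E\,R_{2d}(Y)^2\le\kappa^2\operatorname{tr}(B^{-1}A)/(k-2d)$. The claim follows from $R_k(Z)\le1+R_{2d}(Y)$. ∎

By John's theorem, $\kappa=\sqrt T$ is always possible. This proves the upper bound in (1).

## 4 Low-rank matrices need large dictionaries

Our main results show that these upper bounds leave little room for improvement.

### 4.1 Previous work and moving to the approximate setting

Pełczyński and Tomczak-Jaegermann (1988) showed that the Carathéodory estimate is sharp for the length of *exactly* optimal representations. An exact obstruction, like the one in Proposition 3, may disappear when a small error is allowed.

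To obtain a stable obstruction at low rank, we use the trace. Suppose that the columns of $\Phi$ and $\Psi$ have small inner products on a common block. Then a matrix of trace one on that block is expensive. We allow some exceptional pairs with large inner product, and attach to them auxiliary coordinates that cancel cheaply only when very many pairs are used together. Finally, we move the trace down to a block of dimension $r$ by a telescoping sum. The telescoping idea is due to Enflo (1973), in the form given by Davie (1973) and Szankowski (1978).

### 4.2 Moving the trace to a low-rank block

The following definition isolates what we need from the exceptional pairs.

**Definition 6 (Seed).** A $(k,\delta)$-*seed* is a list of $N\ge3$ triples $(z_i,u_i,v_i)\in\mathbb R^n\times\mathbb R^{d_1}\times\mathbb R^{T_1}$. We require that $n$ is a power of two, that $|z_i|\le2$, that the $u_i$ and the $v_i$ span their spaces, and the following two conditions.

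- **(S1)** The block matrix $\operatorname{diag}(I_n/n,\,0)$ is in the convex hull of the matrices $(z_i\oplus u_i)(z_i\oplus v_i)^\top$.
- **(S2)** If $\operatorname{rank}W\le k$ and $\sum_{i,j}W_{ij}u_iv_j^\top=0$, then $\sum_{i,j}W_{ij}\langle z_i,z_j\rangle\le\delta\|W\|_1$.

Note that (S1) forces $N\ge n$.

Let $n_0<n$ be a power of two. Put $n_\ell=2^\ell n_0$, and let $m$ satisfy $n_m=n$. Define $\mathcal H=\bigoplus_{\ell=0}^m\mathcal H_\ell$ with $\mathcal H_\ell=\mathbb R^{n_\ell}$, so that $\dim\mathcal H=2n-n_0$. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal H_\ell$, divided by $n_\ell$. Each $\Pi_\ell$ has trace one.

**Lemma 7.** *There are at most $4n$ pairs $(p_a,q_a)$ of vectors in $\mathcal H$, and weights $\mu_a\ge0$, such that:*

1. *$\sum_a\mu_ap_aq_a^\top=\Pi_0-\Pi_m$ and $\sum_a\mu_a\le7$;*
2. *$|\langle p_a,q_{a'}\rangle|\le6/\sqrt{n_0}$ for all $a,a'$;*
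3. *both families span $\mathcal H$, and their components in $\mathcal H_0$ and in $\mathcal H_m$ have length at most one.*

**Proof.** The space $\mathbb R^{16}$ has nine orthonormal bases such that vectors from different bases have inner product $\pm\frac14$ (Cameron and Seidel, 1973). Label eight of them $\mathcal M_s$, where

$$s=(\pi,i,\sigma)\in\{0,1\}\times\{1,2\}\times\{-1,1\}.$$

Write $n_\ell=2^e16^f$ with $0\le e\le3$. Let $\mathcal B_{\ell,s}$ be the tensor product of the standard basis of $\mathbb R^{2^e}$ with $f$ copies of $\mathcal M_s$. Identify $\mathcal H_{\ell+1}$ with $\mathbb R^2\otimes\mathcal H_\ell$, and set $\alpha_\ell=2^{\min(\ell,\,m-1-\ell)/4}$.

For each level $0\le\ell<m$, each of the four labels $s$ with $\pi\equiv\ell\pmod2$, and each $b\in\mathcal B_{\ell,s}$, take

$$p=\alpha_\ell\,(b,\ \sigma e_i\otimes b),\qquad q=\alpha_\ell\,(b,\ -\sigma e_i\otimes b),\qquad\mu=\frac1{4n_\ell\alpha_\ell^2}.$$

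Both vectors lie in $\mathcal H_\ell\oplus\mathcal H_{\ell+1}$. There are $\sum_{\ell<m}4n_\ell\le4n$ pairs.

Since $\sum_bbb^\top=I$ for each basis, the off-diagonal blocks of $\sum\mu\,pq^\top$ cancel when we sum over $\sigma$. Level $\ell$ thus contributes $\Pi_\ell-\Pi_{\ell+1}$, with total weight $\alpha_\ell^{-2}$. These weights sum to at most $2/(1-2^{-1/2})<7$, proving claim 1.

For claim 2, there are four cases.

- If $p$ and $q$ have the same level and label, the contributions of the two blocks cancel.
- If they have the same level and different labels, their inner product is at most $2\alpha_\ell^24^{-f}$ in absolute value.
- If their levels are $\ell$ and $\ell+1$, they overlap only in $\mathcal H_{\ell+1}$. Their labels differ in parity, so the last $f$ tensor factors give the bound $\alpha_\ell\alpha_{\ell+1}4^{-f}$.
- In all other cases they are orthogonal.

Now use $4^{-f}\le\sqrt{8/n_\ell}$ and $\alpha_\ell\le2^{\ell/4}$.

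Finally, each family at level $\ell$ spans $\mathcal H_\ell\oplus\mathcal H_{\ell+1}$, and $\alpha_0=\alpha_{m-1}=1$. This proves claim 3. ∎

**Proposition 8 (Rank reduction).** *Suppose that a $(k,\delta)$-seed exists, and put $d=d_1+2n$ and $T=T_1+2n$.*

*(a) If $n_0$ is a power of two with $2n_0\log N\le n$, then $\operatorname{gap}_{n_0}(d,T,k)\ge c\min\{\sqrt{n_0},1/\delta\}$.*

*(b) For each $\delta\in(0,1)$ there are $C_\delta,\varepsilon_\delta>0$, depending only on $\delta$, such that $n\ge C_\delta\log N$ implies $\operatorname{gap}_2(d,T,k)\ge1+\varepsilon_\delta$.*

**Proof.** (a) Place the $z_i$ in $\mathcal H_m$. A common rotation of the $z_i$ preserves the seed conditions. By concentration on the sphere and a union bound over at most $8nN$ pairs, some rotation gives

$$|\langle z_i,p_a\rangle|,\ |\langle z_i,q_a\rangle|\le C\sqrt{\log N/n}\le C/\sqrt{n_0}\qquad\text{for all }i,a.$$

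Fix $t\ge1$. In $\mathcal H\oplus\mathbb R^{d_1}$, let $\Phi$ have columns $tp_a\oplus0$ and $z_i\oplus u_i$. In $\mathcal H\oplus\mathbb R^{T_1}$, let $\Psi$ have columns $tq_a\oplus0$ and $z_i\oplus v_i$. Both sets span, so (2) defines norms.

Let $Z$ be $\Pi_0$, padded with zeros. It has rank $n_0$. Lemma 7 represents $\Pi_0-\Pi_m$ and (S1) represents $\Pi_m$, so

$$R(Z)\le1+7/t^2.\tag{4}$$

Now let $Z=\Phi W\Psi^\top$ with $\operatorname{rank}W\le k$. Let $W'$ be the submatrix of $W$ indexed by seed vectors on both sides. It also has rank at most $k$. Only seed vectors have components outside $\mathcal H$, so $\sum W'_{ij}u_iv_j^\top=0$ and (S2) applies to $W'$.

Call the inner product of the $\mathcal H$-components of a column of $\Phi$ and a column of $\Psi$ their *pairing*. Pairings outside $W'$ have absolute value at most $C_1t^2/\sqrt{n_0}$, for an absolute constant $C_1$. Taking the trace of the $\mathcal H\times\mathcal H$ block of $Z$ gives

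$$1\le\delta\|W'\|_1+\frac{C_1t^2}{\sqrt{n_0}}\big(\|W\|_1-\|W'\|_1\big)\le\max\Big\{\delta,\frac{C_1t^2}{\sqrt{n_0}}\Big\}\|W\|_1.\tag{5}$$

With $t=1$, part (a) follows from (4), (5) and Lemma 2.

(b) Choose $t\ge1$ so that $\theta:=\delta(1+7/t^2)<1$. Then choose a power of two $n_0\ge2$ with $C_1t^2/\sqrt{n_0}\le\delta$, and set $C_\delta=2n_0$. We enlarge the preceding construction by adjoining a plane $\mathbb R^2$ to $\mathcal H$.

Let $M=n_0+3$ and $\vartheta_j=2\pi j/M$, for $1\le j\le M$. Define the unit vectors

$$x_j=(\cos\vartheta_j,\sin\vartheta_j)\in\mathbb R^2,\qquad y_j=\sqrt{2/n_0}\,\big(\cos a\vartheta_j,\ \sin a\vartheta_j\big)_{a=2}^{n_0/2+1}\in\mathcal H_0 .$$

By discrete Fourier orthogonality, the averages of $x_jx_j^\top$, $y_jy_j^\top$ and $x_jy_j^\top$ are $I_2/2$, $\Pi_0$ and $0$. Since $M$ is odd, $|\langle x_i,x_j\rangle|\le\cos(\pi/M)$ for $i\ne j$.

Put $\tau^2=\delta/(1-\epsilon)$. Choose $\epsilon>0$ so small that $2\epsilon\le1-\cos(\pi/M)$ and $\tau t\sqrt\epsilon\le\delta$. Add the columns $\tau(x_j+\sqrt\epsilon\,y_j)$ to $\Phi$ and $\tau(x_j-\sqrt\epsilon\,y_j)$ to $\Psi$.

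Two new columns have pairing at most $\tau^2(1-\epsilon)=\delta$ in absolute value. A new column and an old column have pairing at most $\tau t\sqrt\epsilon\le\delta$ in absolute value. The argument for (5) therefore applies to the rank-two matrix $Z'=I_2/2$, padded with zeros, and gives $R_k(Z')\ge1/\delta$.

On the other hand, the average product of corresponding new columns is $\tau^2(Z'-\epsilon\Pi_0)$. By (4),

$$R(Z')\le\frac1{\tau^2}+\epsilon\Big(1+\frac7{t^2}\Big)=\frac{1-\epsilon(1-\theta)}\delta .$$

Take $\varepsilon_\delta=\epsilon(1-\theta)$. The enlarged common block has dimension at most $2n$, as required. ∎

### 4.3 Theoretical result for rank two

For rank two, any fixed $\delta<1$ suffices. We obtain one from the fact that cancelling a constant matrix with matrix units requires all of them.

**Theorem 9 (Rank two).** *For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that $\operatorname{gap}_2(d,T,k)\ge1+\varepsilon$ whenever $2\le d\le T\le e^{\varepsilon d}$ and $k\le(1-\gamma)dT$.*

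**Proof.** For small $\varepsilon$, the hypothesis forces $d$ to be large. Let $n$ be the power of two in $(\gamma d/16,\gamma d/8]$. Set $d_1=d-2n$ and $T_1=T-2n$. Then $k\le(1-\gamma/2)d_1T_1$.

Consider the $d_1T_1$ pairs $(u,v)=(e_a,e_b)$, together with the pair $(-\mathbf 1/d_1,\ \mathbf 1/T_1)$. To each pair attach an independently and uniformly rotated regular simplex of $n+1$ unit vectors $z\in\mathbb R^n$. This gives $N=(n+1)(d_1T_1+1)\le T^3$ triples.

Since $\log N\le3\varepsilon d$, we can make $n/\log N$ as large as needed by decreasing $\varepsilon$. A union bound then provides rotations for which $|\langle z_i,z_j\rangle|\le\frac12$ whenever $i\ne j$.

Averaging $(z\oplus u)(z\oplus v)^\top$ over one simplex gives $\operatorname{diag}(I_n/n,\,uv^\top)$. Give weight $\frac12$ to the last pair, and divide the remaining weight equally among the others. The lower blocks cancel, which proves (S1).

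For (S2), let $W$ have rank at most $k$, with $\|W\|_1=1$ and $\sum W_{ij}u_iv_j^\top=0$. Put $\eta=1-\sum_i\max(W_{ii},0)$. Then

$$\sum_{i,j}W_{ij}\langle z_i,z_j\rangle\le1-\eta/2 .\tag{6}$$

Let $S$ be the set of indices with $W_{ii}>\sum_{j\ne i}|W_{ij}|$. The principal submatrix on $S$ is strictly diagonally dominant, hence invertible, so $|S|\le k$. The positive diagonal entries outside $S$ sum to at most $\eta$. Thus the entries other than $W_{ii}$, $i\in S$, have total absolute value at most $2\eta$.

Every $u_iv_j^\top$ has entrywise norm one, so

$$\Big\|\sum_{i\in S}W_{ii}u_iv_i^\top\Big\|_1\le2\eta .$$

This matrix has the form $A-b\,\mathbf 1\mathbf 1^\top/(d_1T_1)$. Here $b\ge0$, the matrix $A$ is nonnegative with at most $k$ nonzero entries, and $\|A\|_1+b\ge1-2\eta$.

The entries outside the support of $A$ give $b\gamma/2\le2\eta$. The sum of all entries gives $\|A\|_1-b\le2\eta$. Therefore $1-2\eta\le2\eta+8\eta/\gamma$, and so $\eta\ge\gamma/12$.

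By (6), we have a $(k,1-\gamma/24)$-seed. Proposition 8(b) completes the proof. ∎

An exponential restriction on $T$ is necessary. An $\eta$-net of the $\|\cdot\|_D$ unit sphere with at most $(3/\eta)^d$ points has a convex hull containing $1-\eta$ times the unit ball. Using it as the dictionary gives $R_k\le R/(1-\eta)$ for $k\ge(3/\eta)^d$, whatever the value of $T$.

### 4.4 Theoretical result for general rank

A large gap requires a small $\delta$. For this we use Gaussian frames and the following estimate, which is proved in Appendix A.

**Lemma 10 (Kernel of a Gaussian Kronecker product).** *Let $U\in\mathbb R^{d\times N}$ and $V\in\mathbb R^{T\times N}$ have independent standard Gaussian entries, where $N\ge3$ and $C\log N\le d\le T$. With probability at least $0.9$, every $W$ with $UWV^\top=0$ satisfies*

$$\sigma_j(W)\le C\sqrt{\frac{\log N}{d\,j\min(j,T)}}\ \|W\|_1\qquad\text{for all }j\le N.$$

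**Theorem 11 (General rank).** *The bounds (1) hold for all $1\le r\le d\le T$ and $k\ge4d$.*

**Proof.** Only the lower bound remains. Let $\rho$ be the minimum of the three quantities on the left of (1). Replacing $T$ by $\min(T,k)$ leaves $\rho$ unchanged, so assume $T\le k$. Since the gap is at least one, we may also assume that $\rho$ exceeds a large absolute constant. In particular, $d/\log^3k$ and $k$ are large.

Let $n$ be the power of two in $(d/8,d/4]$. Put $d_1=d-2n$, $T_1=T-2n$ and $N=\lceil C_2dT\rceil$, where $C_2$ is a large absolute constant. Then $\log N\le C\log k$. Draw independently

$$z_i\sim\mathcal N(0,I_n/n),\qquad u_i\sim\mathcal N(0,I_{d_1}),\qquad v_i\sim\mathcal N(0,I_{T_1}).$$

The spanning conditions hold almost surely. By Bernstein's inequality, with probability at least $0.9$,

$$\big|\langle z_i,z_j\rangle-\mathbf 1_{i=j}\big|\le C\sqrt{\log N/n}\le1\qquad\text{for all }i,j.\tag{7}$$

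*Condition (S1).* The random matrix $(z\oplus u)(z\oplus v)^\top$ has mean $\operatorname{diag}(I_n/n,0)$. Any centered linear functional $\xi$ of this matrix is a Gaussian polynomial of degree at most two. Hypercontractivity gives $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$, and Hölder's inequality then gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{1/2}/9$. Since $\mathbb E\max(\xi,0)=\frac12\mathbb E|\xi|$, Cauchy–Schwarz yields $\Pr(\xi\ge0)\ge1/324$.

Every closed halfspace containing the mean thus has probability at least $1/324$. Halfspaces in this matrix space have VC dimension at most $dT+1$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), $C_2dT$ independent samples meet all halfspaces of probability at least $1/324$, with probability at least $0.9$. On that event, no hyperplane strictly separates the mean from the samples, so (S1) holds.

*Condition (S2).* Apply Lemma 10 to the matrices with columns $u_i$ and $v_i$. If $\operatorname{rank}W\le k$ and $\sum W_{ij}u_iv_j^\top=0$, then

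$$\operatorname{tr}W\le\sum_{j\le k}\sigma_j(W)\le C\sqrt{\frac{\log k}d}\Big(\sum_{j\le T_1}\frac1j+\sum_{j\le k}\frac1{\sqrt{jT_1}}\Big)\|W\|_1\le\frac C{\sqrt\rho}\|W\|_1 .$$

Together with (7), this gives (S2) with $\delta=C/\sqrt\rho$.

The three events hold simultaneously with positive probability, so a $(k,C/\sqrt\rho)$-seed exists. Let $n_0$ be the largest power of two not exceeding $\rho$. Then $n_0\le r$ and $2n_0\log N\le Cd/\log^2k\le n$. Proposition 8(a) gives the result. ∎

## 5 Selecting the inner dimension

**Arbitrary regularizers.** Suppose that a factor $\lambda$ is acceptable, where $C\le\lambda\le c\min\{r,d/\log^3T\}^{1/2}$. By Theorem 11, the smallest $k$ that guarantees this factor for all norms and all matrices of rank at most $r$ satisfies

$$\frac{c\,dT}{\lambda^2\log T}\le k\le\frac{C\,dT}{\lambda^2}.$$

The rank does not appear in either bound. Smoothness does not help, because every norm can be approximated arbitrarily well by a smooth, strictly convex norm.

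**Certifying optimality.** For differentiable convex losses, Haeffele and Vidal (2017, Theorem 1) show that a local minimum with a zero column–row pair solves the convex problem. This suggests adding atoms until such a pair appears. Take the rank-two matrix from Theorem 9 as least-squares data, with small $\alpha$. By Proposition 1, no such local minimum exists for $k\le(1-\gamma)dT$, so the procedure cannot stop before that size.

**Nearly Euclidean regularizers on $H$.** If $H$ has a Frobenius penalty, Theorem 5(a) gives a factor $1+\epsilon$ as soon as $k\ge d+d/(2\epsilon)$. This holds for any norm on the dictionary, including the elastic net. For the sample-averaged elastic net

$$\|h\|_H^2=\nu\,|h|^2/T+(1-\nu)\big(\|h\|_1/T\big)^2,$$

Theorem 5(b) applies with $\kappa=\nu^{-1/2}$, so $k\ge2d+2d/(\nu\epsilon^2)$ suffices. Neither bound depends on $T$, which allows the dictionary size to be fixed in advance for incremental estimation.

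## 6 Related work

Bach et al. (2008) introduced the convex formulation and raised the question of dictionary size. Haeffele and Vidal (2017) give the bound $k\le dT$ and the optimality certificate discussed above. The question of approximate convexity at smaller $k$ comes from Le and White (2016).

In Banach space theory, $R$ is the nuclear, or projective tensor, norm. The closest finite-dimensional result is that of Pełczyński and Tomczak-Jaegermann (1988) on exact representations. In several neighboring problems, allowing a constant error reduces a quadratic number of terms to a nearly linear one. Examples are $p$-summing norms for $1<p<2$ (Johnson and Schechtman, 1994) and sums of positive rank-one matrices (Batson et al., 2012). Theorems 9 and 11 rule out such a reduction for nuclear representations.

The qualitative possibility that rank does not control length is implicit in the failure of the approximation property (Enflo, 1973). The order $\sqrt r$ is anticipated by the space of Pisier (1983). There, a suitable rank-$r$ projection has nuclear norm $O(\sqrt r)$, while every finite representation costs at least its trace $r$. Our contribution is to realize this obstruction in finite dimensions, with a number of terms that is optimal up to logarithmic factors, and asymptotically optimal at rank two.

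Random polytope norms go back to Gluskin (1981). Lemma 10 is a Kronecker analogue of the width estimate of Kashin (1977) and Garnaev and Gluskin (1984). The sampling steps in its proof and in Theorem 5(b) are Maurey's empirical method (Pisier, 1981).

## 7 Conclusion and Discussion

We determined, up to logarithmic factors, how far the induced regularizer of an overcomplete model can be from convex. Low rank caps the gap at order $\sqrt r$, but does little to reduce the inner dimension needed to close it. A nearly Euclidean regularizer on the representation does reduce it, to a multiple of $d$.

The results have two limitations. First, the logarithmic factors in (1) are not matched, and the two main lower bounds use specially constructed norms. For the elastic net, our lower bound concerns only exact convexity.

Second, we treat norm regularizers, and compare the best factorization of a given size with the convex optimum. Le and White also allow non-homogeneous regularizers, and conjecture that alternating minimization finds the best factorization at a fixed size. Our theorems do not decide that conjecture.

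## Appendix A. Proof of Lemma 10

**Step 1: a fixed matrix.** Let $c_0=1/120$. Fix $A\in\mathbb R^{N\times N}$ and an index $h$ with $\theta=\sigma_h(A)>0$. Put $q=\min(h,T)$ and $p=\max(h,T)$. We claim that

$$\Pr\big(\|UAV^\top\|_F^2\le c_0\theta^2dhT\big)\le e^{-c_0dq}.\tag{8}$$

The matrix $A^\top A$ dominates $\theta^2$ times a rank-$h$ orthogonal projection. Integrating over $U$ therefore gives

$$\mathbb E\exp\Big(-\frac{\|UAV^\top\|_F^2}{2p\theta^2}\Big)=\mathbb E\det\Big(I+\frac{VA^\top AV^\top}{p\theta^2}\Big)^{-d/2}\le\mathbb E\det\Big(I+\frac{G^\top G}p\Big)^{-d/2},$$

where $G$ is a $p\times q$ standard Gaussian matrix with columns $g_i$.

The last determinant is the Gram determinant of the vectors $e_i\oplus g_i/\sqrt p$. By Gram–Schmidt, it is at least $\prod_i(1+\chi_i/p)$, where $\chi_i$ is the squared distance from $g_i$ to the span of the earlier columns. The $\chi_i$ are independent chi-squared variables with $p-i+1$ degrees of freedom.

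For $i\le\lceil q/2\rceil$, there are at least $p/2$ degrees of freedom, so $\Pr(\chi_i\le p/4)\le e^{-p/32}$. Since $p\ge d$ and $d$ is large,

$$\mathbb E(1+\chi_i/p)^{-d/2}\le e^{-d/32}+(5/4)^{-d/2}\le e^{-d/40}.$$

The Laplace transform above is thus at most $e^{-dq/80}$. Markov's inequality and $pq=hT$ give (8).

**Step 2: all sparse matrices.** For each $h\le N$, put

$$m_h=\Big\lfloor\frac{c_0d\min(h,T)}{6\log N}\Big\rfloor\ge1.$$

Let $\mathcal A_h$ be the set of averages of $m_h$ signed matrix units, with repetitions allowed. Its size is at most $(2N^2)^{m_h}\le e^{c_0d\min(h,T)/2}$. By (8), with probability at least $1-Ne^{-c_0d/2}$,

$$\|UAV^\top\|_F^2\ge c_0\,\sigma_h(A)^2\,dhT\qquad\text{for all }h\le N\text{ and }A\in\mathcal A_h.\tag{9}$$

We also require that all columns of $U$ have squared length at most $2d$, and all columns of $V$ at most $2T$. As $d\ge C\log N$, these requirements and (9) hold together with probability at least $0.9$. Fix such $U$ and $V$.

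**Step 3: the kernel.** Let $UWV^\top=0$ and $\|W\|_1=1$. Fix $j$, and set $h=\lceil j/2\rceil$. Sample $m_h$ signed matrix units independently, choosing $\operatorname{sign}(W_{ab})e_ae_b^\top$ with probability $|W_{ab}|$. Their average $A$ has mean $W$. Hence $UAV^\top$ has mean zero, and

$$\mathbb E\|A-W\|_F^2\le\frac1{m_h},\qquad\mathbb E\|UAV^\top\|_F^2\le\frac{4dT}{m_h}.$$

Some $A\in\mathcal A_h$ satisfies both bounds with the right sides doubled. For this $A$, (9) gives $\sigma_h(A)^2\le8/(c_0hm_h)$, while $\sigma_h(W-A)^2\le2/(hm_h)$. Since $j\ge2h-1$, Weyl's inequality yields

$$\sigma_j(W)\le\sigma_h(A)+\sigma_h(W-A)\le\frac C{\sqrt{hm_h}}\le C\sqrt{\frac{\log N}{d\,j\min(j,T)}}.\qquad∎$$
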